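# Real Variable Models with Integrality Tolerance α Need $2^{(1-\Theta(\alpha))n}$ Convex Relaxations in the Worst Case

Claude

*Autonomous unpublished manuscript*

*Dumitru and Luban replaced the zero-one conditions on $n$ variables by real constraints which confine each variable to $[0,\alpha]\cup[1-\alpha,1]$, or to $\{0\}\cup[1-\alpha,1]$, and left the computational value of these models open. A random walk of Brakensiek and Guruswami shows that the tolerance saves a factor $2^{\Omega(\alpha n)}$ over enumeration. Counting arguments leave room for a saving of order $\alpha\log(1/\alpha)\,n$ in the exponent.*

*We prove that $\alpha n$ is the true order, up to polynomial factors, when the work is measured in convex relaxations and the number of linear constraints is unrestricted. Every algorithm which learns the constraints only through convex relaxations, even a randomized one, must solve at least $2^{(1-50\alpha)n}/(2n+2)$ of them in the worst case. The same exponent bounds from below the size of branch-and-bound trees with arbitrary convex subdivisions, and the Helly number of the models. The constant 50 is not sharp, and the bound concerns small $\alpha$.*

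*The proof constructs a large set of boolean vectors whose convex combinations can come near a vertex of the cube only by using that vertex. The construction also removes the logarithmic gap in the Alon–Holzman bounds for near-sunflowers, and gives $2^{(1-O(1/r))n}/3$ subsets of an $n$-set containing no sunflower with $r$ members.*

## 1. A CLASS OF BOOLEAN SETS INDEPENDENT UNDER ROUNDING

### 1.1. Nearly boolean points and independent sets

Let $V=\{0,1\}^n$, $n\ge1$, and let $\alpha_0,\alpha_1\ge0$ be two tolerances with

$$\alpha=\max(\alpha_0,\alpha_1)>0,\qquad \tau=\alpha_0+\alpha_1<1 .$$

We consider the real constraints

$$(x_i-\alpha_0)(x_i-1+\alpha_1)\ge0,\qquad 0\le x_i\le1,\qquad i=1,\dots,n. \tag{1}$$

They cover two models of Dumitru and Luban [9], taken with a common parameter for all variables.

- For $\alpha_0=\alpha_1$ they read $x_i^2-x_i+\alpha(1-\alpha)\ge0$. This is the *symmetric model*, formulas (40) and (41) of [9].
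- For $\alpha_0=0$ they are equivalent to $x_i\ge x_i/(\alpha+x_i)$. This is the *fractional model*, formula (38) of [9].

The solution set $Q$ of (1) is the union of the boxes

$$B_v=\{x\in[0,1]^n : |x_i-v_i|\le\alpha_{v_i},\ i=1,\dots,n\},\qquad v\in V.$$

For $v\in V$ and an index set $I$, put

$$d_I(x,v)=\sum_{i\in I,\ v_i=0}x_i+\sum_{i\in I,\ v_i=1}(1-x_i).$$

This is an affine function of $x$, equal on the unit cube to $\sum_{i\in I}|x_i-v_i|$. When $I$ contains all indices we write $d(x,v)$, which on $V$ is the Hamming distance. We have

$$d_I(x,v)\le\alpha|I|\qquad\text{for }x\in B_v. \tag{2}$$

We call a nonempty set $S\subseteq V$ *independent* if for every $v\in V$ there is an affine function $g_v$ such that

$$g_v<1\ \text{ on }B_v,\qquad g_v\ge1\ \text{ on }S\setminus\{v\}. \tag{3}$$

Equivalently, no box $B_v$ meets the convex hull of $S\setminus\{v\}$. The condition is required also for the vertices $v$ outside $S$.

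We look for an independent set of density $2^{-O(\alpha n)}$. For small $\alpha$, the sphere-packing bound prevents such a set from having minimum distance of order $\alpha n$. We shall therefore allow close points, but force half of the coordinates in which they differ into a small index set, where (2) is a strong restriction. The next two subsections provide the means.

### 1.2. A locally constant centre

**Lemma 1.2.1.** Let $T\subseteq V$, and let $q\ge2$ and $D\ge0$ be integers. There are a set $T'\subseteq T$ with $|T'|\ge q^{-D}|T|$ and a map $c:T'\to V$ such that, for $x,y\in T'$,

$$d(x,c(x))\le n/q,\qquad\qquad d(x,y)\le D\ \Rightarrow\ c(x)=c(y). \tag{4}$$

**Proof.** Put $r=\lfloor n/q\rfloor$, so that $q(r+1)\ge n+1$. Let $W(j)$ be the number of vertices in a Hamming ball of radius $j$. For $r\le j<n$,

$$W(j+1)=W(j)+\frac{n-j}{j+1}\binom nj\le\frac{n+1}{j+1}\,W(j)\le q\,W(j),$$

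and for $j\ge n$ we have $W(j+1)=W(j)$. Hence $W(r+D)\le q^DW(r)$.

Order $V$ uniformly at random. Let $c(x)$ be the first vertex within distance $r+D$ of $x$, and keep $x\in T$ if $d(x,c(x))\le r$. Each point is kept with probability $W(r)/W(r+D)\ge q^{-D}$. Fix an order for which the set $T'$ of kept points has at least $q^{-D}|T|$ elements.

If $x,y\in T'$ and $d(x,y)\le D$, then $d(x,c(y))\le r+D$. Thus $c(x)$ comes no later than $c(y)$. By symmetry, $c(x)=c(y)$. ∎

This is the random partition of Calinescu, Karloff and Rabani [6], estimated by a ratio of volumes as in Mendel and Naor [13]. Its cost is $\log q$ for each unit of distance, however small $D/n$ may be.

### 1.3. The block profile

Divide the indices into blocks $I_1,\dots,I_m$. The *profile* of $x\in V$ with respect to a centre $c\in V$ is

$$p_c(x)=\big(d_{I_1}(x,c),\dots,d_{I_m}(x,c)\big)\in\mathbb Z^m.$$

For $x,v\in V$ the triangle inequality gives

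$$|p_c(x)_j-p_c(v)_j|\le d_{I_j}(x,v),\qquad \|p_c(x)-p_c(v)\|_1\le d(x,v). \tag{5}$$

Let $U=\{i: v_i\ne c_i\}$. Changing a coordinate of $v$ in $U$ lowers its distance to $c$ by one, and changing any other coordinate raises it by one. Therefore

$$d(x,c)=|U|+d(x,v)-2d_U(x,v).$$

Equal profiles give $d(x,c)=d(v,c)=|U|$, so that

$$p_c(x)=p_c(v)\ \Rightarrow\ |U|=d(x,c)\ \text{ and }\ d(x,v)=2d_U(x,v). \tag{6}$$

**Lemma 1.3.1.** Let $T\subseteq V$, let $p:T\to\mathbb Z^m$ be any map, and let $D\ge0$ and $0<\theta<1$. There is a set $T'\subseteq T$ with

$$|T'|\ge\theta^D\Big(\frac{1-\theta}{1+\theta}\Big)^m|T|$$

on which $\|p(x)-p(y)\|_1\le D$ implies $p(x)=p(y)$.

**Proof.** The number $M$ of vectors $z\in\mathbb Z^m$ with $\|z\|_1\le D$ satisfies

$$M\le\theta^{-D}\sum_{z\in\mathbb Z^m}\theta^{\|z\|_1}=\theta^{-D}\Big(\frac{1+\theta}{1-\theta}\Big)^m.$$

Join two distinct elements of $p(T)$ when their distance is at most $D$. All degrees in this graph are smaller than $M$, so it has a proper colouring with $M$ colours. Take for $T'$ the largest preimage of a colour class. ∎

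The lemma is a form of the Gilbert–Varshamov argument. Restricting the weights of short blocks is a classical device in the construction of sunflower-free families; see [7].

### 1.4. A large independent set

**Theorem 1.4.1.** For all $n$ and all tolerances as in 1.1, there is an independent set $S$ with

$$|S|\ge2^{(1-50\alpha)n}.$$

**Proof.** A single vertex forms an independent set, which settles the case $\alpha\ge1/50$. Let $\alpha<1/50$.

*The construction.* Put $k=\lfloor1/(6\alpha)\rfloor\ge8$, and use $m=\lceil n/k\rceil$ blocks of at most $k$ indices each. Define

$$\rho_l=2\alpha n\,8^{-l},\qquad l=0,1,\dots,$$

and let $L$ be the least index with $\rho_L\le1$.

Start from $T_0=V$. For $l=1,\dots,L$, put $D_l=\lfloor2\rho_{l-1}\rfloor$ and obtain $T_l\subseteq T_{l-1}$ in two steps.

1. Apply Lemma 1.2.1 with $q=32^l$ and $D=D_l$. Call the resulting centre map $c_l$.
2. Apply Lemma 1.3.1 to the remaining points, with $p(x)=p_{c_l(x)}(x)$, $D=D_l$ and $\theta=4^{-l}$.

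Let $S=T_L$. By (4), (5) and Lemma 1.3.1, for $x,y\in S$ and $1\le l\le L$,

$$d(x,y)\le D_l\ \Rightarrow\ c_l(x)=c_l(y)\ \text{ and }\ p_{c_l(x)}(x)=p_{c_l(x)}(y). \tag{7}$$

*The size.* If $L=0$, then $S=V$. Otherwise $\alpha n>1/2$. Since $1/(6\alpha)<k+1\le9k/8$, we get

$$m<\tfrac{27}{4}\alpha n+1<9\alpha n.$$

Next, $D_l\le4\alpha n\,8^{1-l}$, so that

$$7\sum_{l=1}^L lD_l\le28\alpha n\sum_{l\ge1}l\,8^{1-l}=\frac{256}{7}\alpha n<37\alpha n.$$

Finally, using $(1-\theta)/(1+\theta)\ge1-2\theta$ for the factors with $l\ge2$,

$$\prod_{l\ge1}\frac{1-4^{-l}}{1+4^{-l}}\ge\frac35\Big(1-2\sum_{l\ge2}4^{-l}\Big)=\frac12.$$

The two lemmas now give

$$|S|\ge2^n\prod_{l=1}^L 2^{-7lD_l}\Big(\frac{1-4^{-l}}{1+4^{-l}}\Big)^m\ge2^{\,n-37\alpha n-m}\ge2^{(1-50\alpha)n}.$$

*The independence.* Fix $v\in V$ and put

$$Y_l=\{x\in S: d(x,v)<\rho_l\}.$$

We construct affine functions $f_0,f_1,\dots$, all nonnegative on the unit cube. As long as the construction continues, they satisfy

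$$f_0+\dots+f_l\ge1\quad\text{on }S\setminus Y_l. \tag{8}$$

The first function is $f_0(x)=d(x,v)/\rho_0$. It satisfies (8), and by (2) it is at most $1/2$ on $B_v$.

Suppose that (8) holds for $l-1$, where $1\le l\le L$. If $Y_{l-1}$ is empty, we stop. Otherwise any two of its points are at distance less than $2\rho_{l-1}$, hence at most $D_l$. By (7) all its points have the same centre $c$ at level $l$, and the same profile $p$ with respect to $c$. There are two cases.

(a) The profile $p_c(v)$ differs from $p$, say in component $j$. Put

$$f_l(x)=d_{I_j}(x,v).$$

By (5), $f_l\ge1$ on $Y_{l-1}$, so the sum of the functions is at least one on the whole of $S$. On $B_v$ we have $f_l\le k\alpha\le1/6$. We stop.

(b) The profile $p_c(v)$ equals $p$. Let $U=\{i:v_i\ne c_i\}$ and put

$$f_l(x)=2d_U(x,v)/\rho_l.$$

By (6), $f_l(x)=d(x,v)/\rho_l$ on $Y_{l-1}$. Thus $f_l\ge1$ on $Y_{l-1}\setminus Y_l$, and (8) holds for $l$. By (4) and (6), $|U|\le32^{-l}n$. Hence on $B_v$

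$$f_l\le\frac{2\alpha n\,32^{-l}}{2\alpha n\,8^{-l}}=4^{-l}.$$

Let $g_v$ be the sum of the functions constructed. If we stopped, then $g_v\ge1$ on $S$. If not, (8) holds for $L$, and $Y_L\subseteq\{v\}$ because $\rho_L\le1$. In both cases $g_v\ge1$ on $S\setminus\{v\}$.

Case (a) occurs at most once. Consequently, on $B_v$,

$$g_v\le\frac12+\sum_{l=1}^L4^{-l}+\frac16<1 .$$

This proves (3). ∎

### 1.5. A product function and a deep box

The following lemma works in the opposite direction. It finds a box which cannot be cut off without removing many boolean points.

**Lemma 1.5.1.** For every nonempty $T\subseteq V$ there is a vertex $v$ such that every convex set $C$ disjoint from $B_v$ satisfies

$$|T\setminus C|\ge\frac{|T|}{e\,(n+1)(2-\tau)^n}. \tag{9}$$

**Proof.** Put $a_j=n\alpha_j/(n+1)$ for $j=0,1$, and $\lambda=2-a_0-a_1$. Define

$$\kappa(0,0)=\kappa(1,1)=1,\qquad \kappa(0,1)=\frac{a_0}{1-a_1},\qquad \kappa(1,0)=\frac{a_1}{1-a_0}.$$

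These numbers lie in $[0,1]$. Let $v\in V$ maximize

$$Z(v)=\sum_{x\in T}\prod_{i=1}^n\kappa(v_i,x_i). \tag{10}$$

If a random bit $u$ equals zero with probability $(1-a_1)/\lambda$, then $\kappa(u,0)$ and $\kappa(u,1)$ both have mean $1/\lambda$. Averaging over $n$ independent such bits gives $Z(v)\ge|T|\lambda^{-n}$. Thus

$$\nu(x)=\frac1{Z(v)}\prod_{i=1}^n\kappa(v_i,x_i)$$

is a probability distribution on $T$ with $\nu(x)\le\lambda^n/|T|$.

Fix an index $i$ with $v_i=0$. Let $A_j$ be the sum of $\prod_{h\ne i}\kappa(v_h,x_h)$ over the points of $T$ with $x_i=j$. Changing $v_i$ cannot increase $Z$, so

$$A_0+\kappa(0,1)A_1\ge\kappa(1,0)A_0+A_1 .$$

This is equivalent to $A_1/(1-a_1)\le A_0/(1-a_0)$, and it implies $\kappa(0,1)A_1\le a_0Z(v)$. The case $v_i=1$ is symmetric. Hence

$$\nu(x_i\ne v_i)\le a_{v_i},\qquad i=1,\dots,n. \tag{11}$$

If $T\cap C$ is empty, (9) is clear. Otherwise separate its convex hull strictly from $B_v$. This gives real numbers $w_i$ such that, for every $x\in T\cap C$,

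$$\sum_i w_i|x_i-v_i|>\max_{y\in B_v}\sum_i w_i|y_i-v_i|=\sum_i w_i^+\alpha_{v_i}=:b,$$

where $w_i^+=\max(w_i,0)$.

The nonnegative function $\sum_i w_i^+|x_i-v_i|$ therefore exceeds $b$ on $T\cap C$. By (11) its mean under $\nu$ is at most $nb/(n+1)$. Markov's inequality gives $\nu(T\cap C)\le n/(n+1)$; when $b=0$ this probability is zero. It follows that

$$|T\setminus C|\ge\frac{|T|}{(n+1)\lambda^n}.$$

Since $\lambda\le(2-\tau)\big(1+\frac1{n+1}\big)$, we obtain (9). ∎

Maximizing over the vertices and changing one coordinate is the device of Bang's lemma [2].

## 2. THE COST OF REAL MODELS FOR ZERO-ONE PROBLEMS

### 2.1. The Real Zero-One problem (RZO)

Let $\Sigma$ be a finite system of linear inequalities, and let $K$ be the set of its solutions in $[0,1]^n$. A bound on a linear objective may be one of the inequalities. Problem RZO is:

*Find a point of $K$ satisfying (1), or declare correctly that $K$ has no boolean point.*

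Any method which decides the feasibility of the real model, and returns a solution when there is one, solves RZO. Lower bounds for RZO therefore apply to the real model as well.

An algorithm knows $n$ and the tolerances, and it learns $\Sigma$ through *convex relaxations*. In one relaxation it chooses a nonempty compact convex set $C\subseteq[0,1]^n$ and a continuous convex function $\varphi$ on $C$. It receives:

- the value $z=\min\{\varphi(x):x\in C\cap K\}$, which is $+\infty$ if $C\cap K$ is empty;
- a minimizer, if $z$ is finite;
- a subsystem $J\subseteq\Sigma$ of at most $n+1$ inequalities which alone gives the same value on $C$.

Such a subsystem exists by Helly's theorem, applied to the intersections of $\{x\in C:\varphi(x)<z\}$ with the halfspaces of $\Sigma$. When $C$ is a point, a relaxation is a call to a separation oracle. All other computation is free.

Let $R(n)$ be the least $t$ for which some randomized algorithm, using at most $t$ relaxations, solves RZO with probability at least $2/3$. It must do so for every system and every rule of giving valid answers.

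**Theorem 2.1.1.** For all $n$ and all tolerances as in 1.1,

$$\frac{2^{(1-50\alpha)n}}{2(n+1)}\ \le\ R(n)\ \le\ 2(n+1)^2(2-\tau)^n. \tag{12}$$

Since $(2-\tau)^n\le2^{(1-\alpha/2)n}$, it follows that $R(n)=2^{(1-\Theta(\alpha))n}$ up to factors polynomial in $n$, with absolute constants in the exponent.

**Proof.** The upper bound is Theorem 2.2.1 below. For the lower bound, call $\Sigma$ an *$\eta$-system* if it has no solution in $Q$ and there is a nonempty $S\subseteq V$ such that each inequality of $\Sigma$ is violated by at most $\eta|S|$ points of $S$. We show that the existence of an $\eta$-system implies

$$R(n)\ge\frac1{2(n+1)\eta}. \tag{13}$$

Fix a rule of answering for $\Sigma$. For $s\in S$, let $\Sigma_s$ consist of the inequalities of $\Sigma$ which $s$ satisfies.

Suppose that an answer for $\Sigma$ contains the subsystem $J$, and that $s$ satisfies $J$. Then $J\subseteq\Sigma_s\subseteq\Sigma$. The three systems give the same value, and the returned minimizer, if any, is feasible for $\Sigma_s$. So the same answer is valid for $\Sigma_s$. We choose a rule for $\Sigma_s$ which repeats the answer for $\Sigma$ whenever this happens.

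Consider an algorithm using at most $t$ relaxations. On $\Sigma$ the only correct output is the declaration that no boolean point exists, so the algorithm makes it with probability at least $2/3$. On each $\Sigma_s$ this declaration is false.

Fix the random choices of the algorithm. Its run on $\Sigma$ reveals at most $t(n+1)$ inequalities. All but a fraction $t(n+1)\eta$ of the points $s\in S$ satisfy every one of them, and for these points the run on $\Sigma_s$ is identical. The error probability on $\Sigma_s$, averaged over $s$, is therefore at least

$$\tfrac23\big(1-t(n+1)\eta\big).$$

It cannot exceed $1/3$, which gives (13).

Now take the set $S$ of Theorem 1.4.1 and the system

$$g_v(x)\ge1,\qquad v\in V. \tag{14}$$

By (3) it excludes every box, and each of its inequalities is violated by at most one point of $S$. It is an $\eta$-system with $\eta=1/|S|\le2^{-(1-50\alpha)n}$. ∎

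**Note 1.** System (14) has $2^n$ inequalities. The theorem is unconditional, but it gives no lower bound on running time for systems of polynomial size.

**Note 2.** The lower bound is empty for $\alpha\ge1/50$. Its content is the order of the saving as $\alpha$ tends to zero, and we have not tried to optimize the constant.

### 2.2. An algorithm for problem RZO

Let $T$ be the set of boolean points not yet excluded. Initially $T=V$.

1. If $T$ is empty, declare that $K$ has no boolean point. STOP.
2. Find a vertex $v$ maximizing (10).
3. Solve the relaxation with $C=B_v$ and $\varphi=0$. If it returns a point, output that point. STOP.
4. Delete from $T$ the points which violate the returned subsystem, and go to step 1.

**Theorem 2.2.1.** The algorithm solves RZO with at most $2(n+1)^2(2-\tau)^n$ relaxations.

**Proof.** A point of $K$ is never deleted, so both outputs are correct. The solution set of the subsystem in step 4 is convex and disjoint from $B_v$. By (9), after $t$ unsuccessful relaxations,

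$$|T|\le2^n\exp\Big(-\frac{t}{e(n+1)(2-\tau)^n}\Big).$$

A further relaxation is solved only if $|T|\ge1$. The total is therefore at most

$$1+(e\ln2)\,n(n+1)(2-\tau)^n\le2(n+1)^2(2-\tau)^n .\qquad∎$$

The base $2-\tau$ is due to Brakensiek and Guruswami [5], whose work is the closest to ours. Extending Schöning's random walk [14], they find a feasible point in $E^n$ for any linear program with a zero-one solution. Here $E\subseteq[0,1]$ is a finite union of intervals containing $0$ and $1$, and the randomized running time is $(2-\operatorname{measure}E)^n$ times a polynomial.

Theorem 2.2.1 is a deterministic counterpart which counts only relaxations, since step 2 is done by enumeration. The new part of (12) is the lower bound. It shows that, in the present model, no algorithm improves the saving of [5] in the exponent by more than an absolute constant factor.

The usual counting argument does not reach this order. For $\alpha\le1/2$, take $S=V$ and the inequalities $d(x,v)\ge\lfloor\alpha n\rfloor+1$, $v\in V$. They form an $\eta$-system with

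$$\eta=2^{-(1-H(\alpha))n}, \tag{15}$$

where $H$ is the binary entropy. This is better than our bound for moderate $\alpha$, but $H(\alpha)/\alpha$ tends to infinity as $\alpha$ tends to zero.

Hiding the solutions in a set on which an operation produces nothing new is also the idea of the random parity padding of Lagerkvist and Wahlström [12]. Their construction has a similar logarithmic loss for near-unanimity operations.

### 2.3. Infeasible subsystems and branch-and-bound

By Doignon's theorem [8], a system with no solution in $\mathbb Z^n$ has a subsystem of at most $2^n$ inequalities with no such solution. This number is already needed for zero-one problems.

Let $h(n)$ be the corresponding Helly number of the real model. It is the least $h$ such that every finite linear system with no solution in $Q$ has a subsystem of at most $h$ inequalities with no solution in $V$.

**Theorem 2.3.1.** For all tolerances as in 1.1,

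$$2^{(1-50\alpha)n}\le h(n)\le2(n+1)^3(2-\tau)^n.$$

**Proof.** A subsystem of (14) with no boolean solution must contain the inequality $g_s\ge1$ for every $s\in S$. This gives the lower bound.

For the upper bound, run the algorithm of 2.2 on a system with no solution in $Q$. It stops in step 1. The union of the returned subsystems then excludes all of $V$. ∎

**Theorem 2.3.2.** There is a polytope $K\subseteq[0,1]^n$, disjoint from $Q$, with the following property. If convex sets $C_1,\dots,C_t\subseteq[0,1]^n$ cover $V$ and are all disjoint from $K$, then

$$t\ge\frac{2^{(1-50\alpha)n}}{n+1}.$$

**Proof.** Let $K$ be defined by (14). By Helly's theorem, for each $C_j$ there are at most $n+1$ inequalities of (14) with no common solution in $C_j$. Each is violated by at most one point of $S$. Thus $|C_j\cap S|\le n+1$, and $t(n+1)\ge|S|$. ∎

This bounds the number of leaves of any branch-and-bound tree which discards a leaf when its convex relaxation is infeasible. It covers branching on variables, branching on general hyperplanes, and rectangular subdivision with convex envelopes of (1) in the manner of Falk and Soland [11]. It holds even if the whole system is known in advance.

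The passage from Helly numbers to lower bounds for oracles and certificates is standard for exact integrality; see [3], [4]. Theorem 1.4.1 supplies the sets needed to carry it out with a tolerance.

### 2.4. The fractional model

For the constraints $x_i\ge x_i/(\alpha+x_i)$ no centres are needed, and the constant improves. The base $2-\alpha$ also gives the right order of the exponent as $\alpha$ tends to one.

**Theorem 2.4.1.** Let $\alpha_0=0$ and $0<\alpha_1=\alpha<1$. There is an independent set with at least $2^{(1-8\alpha)n}/3$ points. Moreover,

$$\frac{\max\big\{2^{(1-8\alpha)n},\ 2^{(1-\alpha)n/3}\big\}}{6(n+1)}\ \le\ R(n)\ \le\ 2(n+1)^2(2-\alpha)^n .$$

**Proof.** For $\alpha\ge1/8$ a single vertex gives the required independent set. Let $\alpha<1/8$ and put $k=\lceil1/(2\alpha)\rceil-1\ge4$. Then $k\alpha<1/2$ and $1/k\le5\alpha/2$. Use $m=\lceil n/k\rceil$ blocks of at most $k$ indices.

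Apply Lemma 1.3.1 to $V$, with the profile $p_0$ taken with respect to the origin, $D=4\alpha n$ and $\theta=1/2$. We obtain a set $S$ with

$$|S|\ge2^{n-4\alpha n}\,3^{-5\alpha n/2-1}\ge2^{(1-8\alpha)n}/3.$$

Fix $v\in V$. The points of $Y=\{x\in S:d(x,v)<2\alpha n\}$ all have the same profile. Put

$$g_v(x)=\frac{d(x,v)}{2\alpha n}+f(x),$$

where $f$ is chosen as follows.

- If $Y$ is empty, take $f=0$.
- If the common profile differs from $p_0(v)$ in component $j$, take $f(x)=d_{I_j}(x,v)$.
- If it equals $p_0(v)$, take $f(x)=\sum_{i:v_i=0}x_i$. This function vanishes on $B_v$. A point of $Y$ other than $v$ has as many ones as $v$, so it has a one where $v$ has a zero.

In each case $f\ge0$ on the cube, $f\ge1$ on $Y\setminus\{v\}$, and $f<1/2$ on $B_v$. Thus (3) holds, and (13) gives the first lower bound.

For the second, put $k=\lceil2/(1-\alpha)\rceil\le3/(1-\alpha)$, and choose $m=\lfloor n/k\rfloor$ disjoint blocks of exactly $k$ indices. Let $S$ consist of the vectors with exactly one 1 in each block and zeros elsewhere.

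If $v$ has more than $k/2$ ones in some block $I$, the inequality $\sum_{i\in I}x_i\le1$ excludes $B_v$ and holds on $S$. Otherwise, the inequality $\sum_{i:v_i=0}x_i\ge1$ excludes $B_v$ and is violated by at most $2^{-m}|S|$ points of $S$.

We have obtained a $2^{-m}$-system with $m>(1-\alpha)n/3-1$, and (13) applies again. The upper bound is that of (12). ∎

### 2.5. Sunflowers and near-sunflowers

A collection of $r$ distinct boolean vectors is a *sunflower* if in each coordinate the number of ones is $0$, $1$ or $r$. It is a *near-sunflower* if this number is always $0$, $1$, $r-1$ or $r$.

**Theorem 2.5.1.** Let $r\ge4$ and $n\ge1$.

(a) Some subset of $V$ with at least $2^{(1-50/(r-1))n}$ elements contains no near-sunflower with $r$ members.

(b) Some subset of $V$ with at least $2^{(1-8/(r-1))n}/3$ elements contains no sunflower with $r$ members.

**Proof.** (a) Take the set of Theorem 1.4.1 for $\alpha_0=\alpha_1=1/(r-1)$. Suppose that it contains a near-sunflower, and let $v$ be its coordinatewise majority. Choose $r-1$ members different from $v$. In each coordinate at most one of them disagrees with $v$. Their mean therefore lies in $B_v$, contrary to (3).

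(b) Take the independent set of Theorem 2.4.1 for $\alpha=1/(r-1)$, and complement all its vectors. A sunflower among the complements gives $r$ original vectors with $0$, $r-1$ or $r$ ones in each coordinate. They vanish wherever their majority $v$ vanishes. The mean of $r-1$ of them, different from $v$, again lies in $B_v$, a contradiction. ∎

Alon and Holzman [1] introduced near-sunflowers. They bounded the largest size of a family avoiding them between

$$c_r\Big(\frac{2}{(r+1)^{1/(r-1)}}\Big)^n\qquad\text{and}\qquad(r-1)\,2^{\lceil(r-2)n/(r-1)\rceil}.$$

The loss in the exponent is of order $(\log r)/r$ in the first bound and $1/r$ in the second. Part (a) shows that $1/r$ is the correct order.

Part (b) concerns the problem of Erdős and Szemerédi [10]. For large $r$, the best earlier construction known to us is that of Deuber, Erdős, Gunderson, Kostochka and Meyer [7], with a loss of order $(\log\log r)/r$.

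Three questions remain open here. We have not determined the best constant in place of 50. For the symmetric model with $\alpha=1/2-\varepsilon$, the bounds (12) and (15) leave the exponent between the orders $\varepsilon^2n$ and $\varepsilon n$. Finally, we do not know whether Theorem 2.3.2 holds for polytopes with polynomially many inequalities.

## REFERENCES

1. Alon, N., Holzman, R.: *Near-Sunflowers and Focal Families.* Israel J. Math. 256 (2023), 21–33.
2. Bang, T.: *A Solution of the "Plank Problem".* Proc. Amer. Math. Soc. 2 (1951), 990–993.
3. Basu, A.: *Complexity of Optimizing over the Integers.* arXiv:2110.06172.
4. Basu, A., Chen, T., Conforti, M., Jiang, H.: *Helly Systems and Certificates in Optimization.* arXiv:2111.05225.
5. Brakensiek, J., Guruswami, V.: *Bridging between 0/1 and Linear Programming via Random Walks.* Proc. 51st STOC (2019); arXiv:1904.04860.
6. Calinescu, G., Karloff, H., Rabani, Y.: *Approximation Algorithms for the 0-Extension Problem.* SIAM J. Comput. 34 (2005), 358–372.
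7. Deuber, W. A., Erdős, P., Gunderson, D. S., Kostochka, A. V., Meyer, A. G.: *Intersection Statements for Systems of Sets.* J. Combin. Theory Ser. A 79 (1997), 118–132.
8. Doignon, J.-P.: *Convexity in Cristallographical Lattices.* J. Geometry 3 (1973), 71–85.
9. Dumitru, V., Luban, F.: *Mathematical Programming Real Variable Models for Integer and Mixed-Integer Problems.* Department of Economic Cybernetics, Academy of Economic Studies, dated 16 December 1979.
10. Erdős, P., Szemerédi, E.: *Combinatorial Properties of Systems of Sets.* J. Combin. Theory Ser. A 24 (1978), 308–313.
11. Falk, J. E., Soland, R. M.: *An Algorithm for Separable Nonconvex Programming Problems.* Management Science 15 (1969), 550–569.
12. Lagerkvist, V., Wahlström, M.: *The (Coarse) Fine-Grained Structure of NP-Hard SAT and CSP Problems.* ACM Trans. Comput. Theory 14 (2022).
13. Mendel, M., Naor, A.: *Ramsey Partitions and Proximity Data Structures.* J. Eur. Math. Soc. 9 (2007), 253–275.
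14. Schöning, U.: *A Probabilistic Algorithm for k-SAT and Constraint Satisfaction Problems.* Proc. 40th FOCS (1999), 410–414.

**LE COÛT DES MODÈLES À VARIABLES RÉELLES AVEC TOLÉRANCE**

On étudie les problèmes à $n$ variables bivalentes, avec un nombre quelconque de contraintes linéaires, lorsque chaque variable peut s'écarter de $\alpha$ d'une valeur entière. Tout algorithme qui n'accède aux contraintes que par des relaxations convexes doit en résoudre au moins $2^{(1-50\alpha)n}/(2n+2)$ dans le pire des cas. Dans ce modèle, le gain obtenu par Brakensiek et Guruswami dans l'exposant est donc optimal à un facteur constant près.

**ТРУДОЁМКОСТЬ МОДЕЛЕЙ С ВЕЩЕСТВЕННЫМИ ПЕРЕМЕННЫМИ И ДОПУСКОМ**

Рассматриваются задачи с $n$ булевыми переменными и произвольным числом линейных ограничений, в которых целочисленность требуется с точностью $\alpha$. Любой алгоритм, получающий сведения об ограничениях только из выпуклых релаксаций, в худшем случае решает не менее $2^{(1-50\alpha)n}/(2n+2)$ релаксаций. Следовательно, в этой модели выигрыш в показателе, полученный в [5], оптимален с точностью до постоянного множителя.
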